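# Kaplan–Meier Integrals Are Minimax within a Factor of Five for Linear Functionals over Convex Classes of Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether estimators that are linear in the Kaplan–Meier measure are optimal under random right censorship. For every convex class of lifetime densities, bounded linear functional, censoring law and sample size, we show that some Kaplan–Meier integral has maximal root mean squared error at most five times the minimax value over all estimators. The same integral keeps its risk bound under all stochastically lighter censoring. If the integrand is chosen from half of the sample, the minimax risk is attained up to an absolute constant with no knowledge of the censoring law, and so is the minimax length of confidence intervals. No truncation or tail condition is needed. As an application we find the minimax order of the pointwise risk for derivatives of a density in a Besov ball, under any censoring law.

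*Key words and phrases:* Besov space, censored data, derivative of a density, Kaplan–Meier integral, linear estimator, minimax risk.

## 1 Introduction

In clinical trials and life tests, observation of a subject often ends before the event of interest occurs. The random censorship model describes this situation. The lifetimes $X_1,\dots,X_n$ are i.i.d. with distribution function $F$ on $[0,\infty)$. The censoring times $Y_1,\dots,Y_n$ are i.i.d. with distribution function $G$ on $[0,\infty]$, and are independent of the lifetimes. The data are

$$Z_i=X_i\wedge Y_i,\qquad \delta_i=I(X_i\le Y_i).$$

Order the pairs by $Z_i$, placing failures before censored observations at ties. The Kaplan–Meier estimator is

$$\hat F_n(x)=1-\prod_{i:\,Z_{(i)}\le x}\Big(1-\frac{\delta_{(i)}}{n-i+1}\Big).$$

By a *Kaplan–Meier integral* we mean a statistic

$$c+\int\varphi\,d\hat F_n ,\tag{1.1}$$

with no mass added when the largest observation is censored. The usual kernel, series and linear wavelet estimators have this form.

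Chaubey, Doosti, Shirazi and Prakasa Rao (2010) used (1.1) with wavelet integrands to estimate the derivative $f^{(d)}$ of the lifetime density. Their aim was to show that linear methods keep their optimal rates under censoring. Following Li (2003, 2007), they work below a fixed time $T$ at which a positive fraction of subjects is still at risk, and use the i.i.d. representation of Stute (1995). Other optimality results also concern particular problems and large samples. Wellner (1982) and Schick *et al.* (1988) treat root-$n$ problems, Belitser (1998) treats analytic densities when censoring is not too severe, and Efromovich (2001) treats Sobolev classes. The finite-sample inequalities of Goldberg (2019) assume a positive probability of being at risk at the end of the study.

For complete data there is a general theory. Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) showed, under various conditions, that sample averages are nearly minimax for linear functionals over convex models. When $G$ is known, this theory gives an average $n^{-1}\sum a(Z_i,\delta_i)$ whose bias is controlled only under that exact $G$. When $G$ varies, the model for the observations is in general not convex, and the functional is not linear in their law. The theory also says nothing about (1.1), which is nonlinear in the data.

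The objective of this paper is to establish the general optimality of (1.1), for arbitrary censoring and every sample size. We prove that Kaplan–Meier integrals are minimax within a factor of five, in root mean squared error, for bounded linear functionals over convex classes of densities. The estimated weights are essential: with the true inverse censoring probabilities in their place, the statement fails by a power of $n$. We also compare Kaplan–Meier integrals with sample averages under integrated loss, and show how to choose the integrand when nothing is known about $G$.

Section 2 introduces the modulus of continuity and the estimators. The results are stated in Section 3 and proved in Section 4.

## 2 Preliminaries

For a law $G$ on $[0,\infty]$ write $\bar G(x)=G([x,\infty])$. Atoms are allowed throughout. Let $P_{F,G}$ be the law of $(Z_1,\delta_1)$, and let $P_{F,G}a$ be the integral of $a$ under it. For a statistic $W$ with values in a separable Hilbert space $\mathbb H$ with norm $|\cdot|$, put $\|W\|_{F,G}=(\mathbf E_{F,G}|W|^2)^{1/2}$.

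**Assumption A.** The class $\mathcal F$ is a nonempty convex set of lifetime distributions having densities with respect to one $\sigma$-finite Borel measure $\mu$. The functional $L:\mathcal F\to\mathbb R$ is affine and bounded.

Smoothness, monotonicity, moment bounds and mixture structure all define convex classes. Typical functionals are $f^{(d)}(x)$, $F(x)$ and the mean lifetime. The minimax risk when $G$ is known is

$$\mathcal R_n(G)=\inf_{\tilde L}\ \sup_{F\in\mathcal F}\|\tilde L-L(F)\|_{F,G},$$

where the infimum is over all estimators.

Let $p_0,p_1$ be densities of $P_{F_0,G},P_{F_1,G}$. With $0/0=0$, their triangular discrimination is

$$\Delta_G(F_0,F_1)=\int\frac{(p_1-p_0)^2}{p_1+p_0}=\int\frac{(f_1-f_0)^2}{f_1+f_0}\,\bar G\,d\mu+\int\frac{(F_1-F_0)^2}{2-F_1-F_0}\,dG .\tag{2.1}$$

It lies in $[0,2]$. The modulus of continuity of $L$ is

$$\omega_G(u)=\sup\{L(F_1)-L(F_0):\ F_0,F_1\in\mathcal F,\ \Delta_G(F_0,F_1)\le u\}.$$

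We now describe the estimators. Let $K$ be a working censoring law, and let $a:[0,\infty]\times\{0,1\}\to\mathbb H$ be bounded and measurable. Write $\operatorname{diam}a$ for the diameter of its range. Define

$$\varphi_{a,K}(x)=\int_{[x,\infty]}\{a(x,1)-a(y,0)\}\,K(dy),\qquad \hat T_{a,K}=\int a(y,0)\,K(dy)+\int\varphi_{a,K}\,d\hat F_n .\tag{2.2}$$

By Fubini's theorem,

$$P_{F,K}a=\int a(y,0)\,K(dy)+\int\varphi_{a,K}\,dF .\tag{2.3}$$

Thus $\hat T_{a,K}$ is a Kaplan–Meier integral. It estimates the mean that $a$ would have if the lifetimes were censored according to $K$.

## 3 Main Results

**Theorem 3.1.** *Let Assumption A hold. For every censoring law $K$ and every $n\ge1$ there is a Kaplan–Meier integral $\hat L$, with nonrandom $c$ and nonrandom bounded $\varphi$, such that*

$$\frac1{10}\,\omega_K\Big(\frac{16}{n+1}\Big)\ \le\ \mathcal R_n(K)\ \le\ \sup_{G:\ \bar G\ge\bar K}\ \sup_{F\in\mathcal F}\|\hat L-L(F)\|_{F,G}\ \le\ \frac12\,\omega_K\Big(\frac{16}{n+1}\Big).$$

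*In particular, the maximal risk of $\hat L$ is at most $5\,\mathcal R_n(K)$.*

The customary assumption $\bar G(T)\ge\kappa$ is the case where $K$ has mass $1-\kappa$ at $0$ and mass $\kappa$ at $T$.

Under integrated loss one cannot compare with all estimators. Even without censoring, linear estimators miss the minimax $L_2$ rate over Besov balls with $p<2$ (Donoho *et al.*, 1996). However, Kaplan–Meier integrals match the averages that could be used if the censoring law were known. Write $\bar a_n=n^{-1}\sum_{i=1}^n a(Z_i,\delta_i)$.

**Theorem 3.2.** *Let $K$ be any censoring law and $n\ge1$.*

*(i) For every bounded $\mathbb H$-valued $a$, every $F$, every $\theta\in\mathbb H$ and every $G$ with $\bar G\ge\bar K$,*

$$\|\hat T_{a,K}-\theta\|_{F,G}\le\|\bar a_n-\theta\|_{F,K}+\frac{3\operatorname{diam}a}{n}.\tag{3.1}$$

*(ii) Let $\mathcal F$ be convex and let $\theta:\mathcal F\to\mathbb H$ be any map. Suppose that $\sup_{\mathcal F}\|\bar a_n-\theta(F)\|_{F,K}\le r$ for some possibly unbounded $a$. Then there is a Kaplan–Meier integral $\hat\theta$ with $\|\hat\theta-\theta(F)\|_{F,G}\le4r$ for all $F\in\mathcal F$ and all $G$ with $\bar G\ge\bar K$.*

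The leading constant in (3.1) is one, and the extra term is three times the largest effect of a single observation on $\bar a_n$. The choice $K=G$, $a(z,\delta)=\delta\varphi(z)/\bar G(z)$ gives $\hat T_{a,K}=\int\varphi\,d\hat F_n$. For the wavelet estimator of Chaubey *et al.* (2010) at level $j$, with $\mathbb H=L_2$, the extra term is $O(2^{j(d+1/2)}/n)$.

The next theorem requires no information about $G$.

**Theorem 3.3.** *Let Assumption A hold, let $n\ge1$ and $0<\alpha\le1/8$, and put $u=n^{-1}\log(1/\alpha)$. There are statistics $\hat L$ and $\hat r$, depending only on the data, $\mathcal F$, $L$ and $\alpha$, such that for every $G$ and every $F\in\mathcal F$,*

$$\mathbf P_{F,G}\big\{|\hat L-L(F)|\le\hat r\le C\omega_G(u)\big\}\ge1-\alpha,\tag{3.2}$$

$$\|\hat L-L(F)\|_{F,G}+\|\hat r\|_{F,G}\le C\omega_G(u).\tag{3.3}$$

*Here $C$ is an absolute constant, and $\hat L$ is a Kaplan–Meier integral of one half of the sample, with $c$ and $\varphi$ chosen from the other half.*

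*Conversely, fix any $G$. Every interval with coverage at least $1-\alpha$ over $\mathcal F$ under this $G$ has maximal expected length at least $\omega_G(u)/40$.*

With $\alpha=1/8$, a single estimator therefore has risk at most $10C\,\mathcal R_n(G)$ for all $G$ simultaneously. The constant $C$ given by the proof is large, and we have not tried to reduce it.

We finally return to derivatives of a density.

**Theorem 3.4.** *Fix $x>0$, $B>0$, an integer $d\ge0$, and $1\le p,q\le\infty$, and suppose that $\nu=s-1/p>d$. Let $\mathcal F$ consist of the Lebesgue densities on $[0,\infty)$ whose restriction to $[0,2x]$ has $B^s_{p,q}$ norm at most $B$. Let $L(F)=f^{(d)}(x)$. Put*

$$b_n=\inf\{b\in(0,x/2]:\ n\,b^{2\nu+1}\,\bar G(x-b)\ge1\},$$

*with $b_n=x/2$ if the set is empty. Then $\mathcal R_n(G)\asymp b_n^{\nu-d}$, with constants independent of $n$ and $G$. The estimator of Theorem 3.3 with $\alpha=1/8$ attains this order for every $G$.*

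If $\bar G(x)>0$, the order is $n^{-(\nu-d)/(2\nu+1)}$. If $x$ is the end of follow-up and $\bar G(x-b)\asymp b^\beta$, it is $n^{-(\nu-d)/(2\nu+1+\beta)}$. Gaïffas (2005) found rates of this form in regression with a degenerate design.

**Remark 3.1.** Theorem 3.1 is false for the statistics $c+n^{-1}\sum\delta_i\varphi(Z_i)/\bar G(Z_i)$, which use the true weights. Let $G$ be uniform on $\{0,1\}$, let $X\in\{1,2\}$, and let $L(F)=\theta=\mathbf P(X=2)$ range over $[0,n^{-1/2}]$. These statistics are functions of a binomial variable with parameters $n$ and $(1-\theta)/2$. By the two-point bound, their maximal risk is at least a constant times $n^{-1/2}$. But (2.1) gives $\Delta_G\ge\sqrt n\,(\theta_1-\theta_0)^2/4$, so some Kaplan–Meier integral has risk at most $4n^{-3/4}$.

## 4 Proofs

The first two lemmas adapt the modulus and duality arguments of Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). The key step is Lemmas 4.3–4.5, where two supermartingales control the error of (2.2) up to the last observation.

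We use the minimax theorem of Fan (1953) in the following form. Suppose that $A$ is compact and convex, $A'$ is convex, and $\Phi:A\times A'\to\mathbb R$ is convex and lower semicontinuous in its first argument and concave in its second. Then $\min_A\sup_{A'}\Phi=\sup_{A'}\min_A\Phi$.

**Lemma 4.1.** *Under Assumption A, $\omega_G$ is concave and nondecreasing, and $\omega_G(2)=\sup L-\inf L$. For $\rho\ge1$ we have $\omega_G(\rho u)\le\sqrt\rho\,\omega_G(u)$. If $\bar G\le\rho\bar K$, then $\omega_K\le\sqrt\rho\,\omega_G$.*

**Proof.** The first statements hold because $\Delta_G$ is jointly convex and at most $2$.

Given $F_0,F_1$, put $\bar p=(p_0+p_1)/2$ and $\xi=(p_1-p_0)/(p_1+p_0)$. Contract the pair towards its midpoint by a factor $t\in[0,1]$. The new observation densities are

$$\bar p(1-t\xi)\ \text{ and }\ \bar p(1+t\xi),\qquad\text{where } |\xi|\le1,\quad \int\xi^2\bar p=\tfrac12\Delta_G(F_0,F_1).\tag{4.1}$$

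This multiplies $\Delta_G$ by $t^2$ and the increment of $L$ by $t$. Taking $t=\rho^{-1/2}$ gives the scaling inequality.

Let $\Delta_y$ correspond to censoring at the fixed time $y$. It is nondecreasing in $y$ by the data processing inequality, and $\Delta_G=\int\Delta_y\,G(dy)$ by (2.1). Hence $\bar G\le\rho\bar K$ implies $\Delta_G\le\rho\Delta_K$, and so $\omega_K(u)\le\omega_G(\rho u)$. □

**Lemma 4.2.** *Under Assumption A, for every $K$ and $u>0$ there are $c\in\mathbb R$, $\gamma\ge0$ and a measurable $h$ with $|h|\le1$ such that, for all $F\in\mathcal F$,*

$$|L(F)-c-2\gamma P_{F,K}h|+\gamma P_{F,K}h^2\le\tfrac12\{\omega_K(u)-\gamma u\}.\tag{4.2}$$

*For finitely supported $K$, they can be chosen measurably in $K$.*

**Proof.** Let $\gamma\ge0$ be a supergradient of $\omega_K$ at $u$. All the laws $P_{F,K}$ are dominated by the measure equal to $\mu$ on $\{\delta=1\}$ and to $K$ on $\{\delta=0\}$. On the unit ball of the corresponding space $L_\infty$, with the weak* topology, consider

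$$\Phi(h;F_0,F_1)=L(F_1)-L(F_0)+\gamma\int\{(p_0+p_1)h^2-2(p_1-p_0)h\}.$$

This is affine in $(F_0,F_1)$, and convex and lower semicontinuous in $h$. Its minimum over $h$ is attained at $h=\xi$ and equals

$$L(F_1)-L(F_0)-\gamma\Delta_K(F_0,F_1)\le\omega_K(u)-\gamma u .$$

By the minimax theorem, one $h$ satisfies this bound for all pairs. Put $e_\pm(F)=L(F)-2\gamma P_{F,K}h\pm\gamma P_{F,K}h^2$. Then $\sup e_+-\inf e_-\le\omega_K(u)-\gamma u$, and $c=(\sup e_++\inf e_-)/2$ gives (4.2).

For measurability, fix a countable dense subset of $\{(f,L(F)):F\in\mathcal F\}\subset L_1(\mu)\times\mathbb R$. It suffices to check (4.2) on this subset. By Lemma 4.1, $\omega_K(u)$ is the supremum over its pairs with $\Delta_K<u$, so it is Borel in $K$. For a fixed number of atoms, the solutions $(K,c,\gamma,h)$ thus form a Borel set whose $K$-sections are nonempty and compact. The Arsenin–Kunugui theorem (Kechris, 1995) gives a Borel selection. A jointly measurable version of $h(\cdot,1)$ is obtained as a limit of averages over refining finite partitions. □

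**Removal of ties.** Write $X=F^{-1}(U)$ and $Y=G^{-1}(U')$, with $U,U'$ independent and uniform. Set

$$X^*=U+G(X-),\qquad Y^*=U'+F(Y),\qquad \pi(t)=\inf\{x:F(x)+G(x)\ge t\}.$$

The variables $X^*$ and $Y^*$ are independent, and have continuous laws because they are strictly increasing functions of $U$ and $U'$. The map $\pi$ is nondecreasing. Almost surely, $X=\pi(X^*)$, $Y=\pi(Y^*)$, and $X\le Y$ if and only if $X^*<Y^*$. The order of the starred sample therefore agrees with our convention on ties. If $F_*$ is the law of $X^*$ and $\hat F_*$ its Kaplan–Meier estimator, then

$$\int\varphi\,d(\hat F_n-F)=\int\varphi\circ\pi\ d(\hat F_*-F_*).$$

Let $S_1,S_0$ be the survival functions of $X^*,Y^*$, let $\hat S_1,\hat S_0$ be their Kaplan–Meier estimators, and put $\Lambda_j=-\log S_j$. Define

$$R(t)=\#\{i:Z_i^*>t\},\qquad N_j(t)=\#\{i:Z^*_i\le t,\ \delta_i=j\},\qquad\tau=Z^*_{(n)}.$$

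The process $N_j$ has compensator $\int R(s-)\,d\Lambda_j(s)$. Moreover,

$$\hat S_1\hat S_0=R/n,\qquad S_0=\bar G\circ\pi\quad F_*\text{-a.e.}\tag{4.3}$$

For bounded $\psi$ put $\tilde\psi(t)=\mathbf E\{\psi(X^*)\mid X^*>t\}$. Then $d\tilde\psi=(\tilde\psi-\psi)\,d\Lambda_1$. Integration by parts gives, for $t\le\tau$,

$$\begin{aligned}J(t)&:=\int_{[0,t]}\psi\,d\hat F_*+\hat S_1(t)\tilde\psi(t)-\int\psi\,dF_*\\&=\int_0^t(\psi-\tilde\psi)(s)\,\frac{\hat S_1(s-)}{R(s-)}\,\{dN_1(s)-R(s-)\,d\Lambda_1(s)\}.\end{aligned}\tag{4.4}$$

This representation is familiar from Gill (1983) and Akritas (2000). Stopped at $\tau$, $J$ is a bounded martingale with predictable variation

$$\langle J\rangle_t=\int_0^t|\psi-\tilde\psi|^2(s)\,\frac{\hat S_1(s-)^2}{R(s-)S_1(s)}\,dF_*(s).\tag{4.5}$$

For a single uncensored observation this yields the identity of Efron and Johnstone (1990),

$$\int|\psi-\tilde\psi|^2\,dF_*=\operatorname{Var}\psi(X^*).\tag{4.6}$$

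**Lemma 4.3.** *Let $\psi=\varphi_{a,K}\circ\pi$, $k=\bar K\circ\pi$, $M=\operatorname{diam}a$ and $v^2=P_{F,K}|a-P_{F,K}a|^2$. Then*

$$|\psi|\le Mk,\qquad|\psi-\tilde\psi|\le Mk,\qquad\int\frac{|\psi-\tilde\psi|^2}{k}\,dF_*\le v^2 .$$

**Proof.** The first bound follows from (2.2). Put $a_y(t)=a(\pi(t)\wedge y,\ I(\pi(t)\le y))$. Up to an additive constant, $\psi=\int a_y\,K(dy)$. If $\pi(t)>y$, then $a_y$ is constant from $t$ onwards, so $a_y(t)=\tilde a_y(t)$. Hence

$$(\psi-\tilde\psi)(t)=\int_{[\pi(t),\infty]}(a_y-\tilde a_y)(t)\,K(dy).$$

The integrand has norm at most $M$, which gives the second bound. By the Cauchy–Schwarz inequality and (4.6),

$$\int\frac{|\psi-\tilde\psi|^2}{k}\,dF_*\le\int\operatorname{Var}a_y(X^*)\,K(dy).$$

The right side is the expected conditional variance of $a$ given a censoring time with law $K$. It is therefore at most $v^2$. □

**Lemma 4.4.** *The following processes, stopped at $\tau$, are supermartingales:*

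$$Q_1=\frac{\hat S_1^2\,S_0}{(R+1)\,S_1},\qquad Q_2=\frac{\hat S_1^2\,S_0^2}{(R+1)(R+2)} .$$

*Consequently, if $S_1(t)S_0(t)>0$ and $\epsilon(t)=\min\{1,\,3/((n+1)S_1(t)S_0(t))\}$, then*

$$\mathbf E\Big[\frac{\hat S_1(t)^2}{R(t)};\,R(t)>0\Big]\le\frac{S_1(t)\{1+\epsilon(t)\}}{(n+1)S_0(t)},\qquad \mathbf E\big[\hat S_1(\tau)^2S_0(\tau)^2\big]\le\frac2{(n+1)^2}.\tag{4.7}$$

**Proof.** Suppose that $r\ge1$ subjects are at risk, and let $j\in\{1,2\}$.

A censoring occurs at rate $r\,d\Lambda_0$ and multiplies $Q_j$ by $1+j/r$. The resulting drift $jQ_j\,d\Lambda_0$ is cancelled exactly by the decrease of $S_0^j$.

A failure occurs at rate $r\,d\Lambda_1$ and multiplies $Q_j$ by $(r-1)^2(r+j)/r^3$. For $j=1$ this factor is at most $1-1/r$, so the drift is at most $-Q_1\,d\Lambda_1$, which offsets the growth of $1/S_1$. For $j=2$ the factor is $1-(3r-2)/r^3\le1$.

Both stopped processes are thus nonnegative local supermartingales, and hence supermartingales. The first bound in (4.7) follows from

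$$\frac1r\le\frac1{r+1}+\min\Big\{\frac1{r+1},\ \frac3{(r+1)(r+2)}\Big\},\qquad r\ge1 .$$

The second follows from $R(\tau)=0$ and $\mathbf EQ_2(\tau)\le Q_2(0)$. □

**Lemma 4.5.** *Let $\bar G\ge\bar K$, and let $M,v$ be as in Lemma 4.3. Then $\hat T_{a,K}-P_{F,K}a=J+\eta$, where $\mathbf EJ=0$ and*

$$\|J\|_{F,G}\le\min\Big\{\frac{\sqrt2\,v}{\sqrt{n+1}},\ \frac v{\sqrt{n+1}}+\frac{\sqrt{3/2}\,M}{n+1}\Big\},\qquad\|\eta\|_{F,G}\le\frac{\sqrt2\,M}{n+1}.$$

**Proof.** By (2.3) and (4.4), we may take $J=J(\tau)$ and $\eta=-\hat S_1(\tau)\tilde\psi(\tau)$. By (4.3), $k\le S_0$ holds $F_*$-a.e. Since $S_0$ is nonincreasing, $|\tilde\psi(\tau)|\le MS_0(\tau)$, and (4.7) gives the bound on $\eta$.

Put $g=|\psi-\tilde\psi|/S_0$ and $dH=S_0\,dF_*$. Lemma 4.3 gives $g\le M$ almost everywhere and $\int g^2\,dH\le v^2$. By (4.5) and (4.7),

$$(n+1)\,\mathbf E|J|^2\le\int g^2(1+\epsilon)\,dH .$$

As $\epsilon\le1$, this is at most $2v^2$.

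For the other bound, note that the measure $H$ is at most the law of $Z^*_1$, and that $S_1(Z_1^*)S_0(Z_1^*)$ is uniform. Thus $\int\epsilon^2\,dH\le6/(n+1)$. By the Cauchy–Schwarz inequality,

$$\int g^2(1+\epsilon)\,dH\le v^2+Mv\sqrt{\frac6{n+1}}\le\Big(v+M\sqrt{\frac{3}{2(n+1)}}\Big)^2.\qquad\square$$

The last lemma is a standard exponential martingale estimate.

**Lemma 4.6.** *Let $4\le m<n$ be an integer, let $\sigma=Z^*_{(n-m)}$, and put*

$$D=\max_{j=0,1}\ \sup_{t\le\sigma}\big|\log\{\hat S_j(t)/S_j(t)\}\big|.$$

*Then $\mathbf P(D>z)\le4\exp\{-m(2z-1)/4\}$.*

**Proof.** For $\lambda=\pm m/2$, the process

$$\mathcal E(t)=e^{\lambda\Lambda_j(t)}\prod_{s\le t}\Big(1-\frac{\lambda\,\{N_j(s)-N_j(s-)\}}{R(s-)}\Big),$$

stopped at $\sigma$, is a nonnegative local martingale starting at $1$. We have $-y-y^2\le\log(1-y)\le-y$ on $[0,1/2]$, and $\log(1+y)\ge y-y^2/2$ for $y\ge0$. Since $|\lambda|\ge2$, these give

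$$\log(1-\lambda/r)\ge\lambda\log(1-1/r)-\lambda^2/r^2,\qquad r>m .$$

Each value $r>m$ of $R(s-)$ occurs at no more than one jump, and $\sum_{r>m}r^{-2}\le1/m$. Hence $\mathcal E\ge e^{-m/4}(\hat S_j/S_j)^\lambda$. Now apply the maximal inequality $\mathbf P(\sup\mathcal E>y)\le1/y$ for both signs of $\lambda$ and both values of $j$. □

**Proof of Theorem 3.1.** Let $u=16/(n+1)$. Take $c,\gamma,h$ from Lemma 4.2 and set $\hat L=c+2\gamma\hat T_{h,K}$. Here $M\le2$ and $v^2\le P_{F,K}h^2$. For $\bar G\ge\bar K$, Lemma 4.5 gives

$$2\gamma\,\|\hat T_{h,K}-P_{F,K}h\|_{F,G}\le\gamma\Big(\frac{2\sqrt2\,v}{\sqrt{n+1}}+\frac{4\sqrt2}{n+1}\Big)\le\gamma v^2+\gamma\,\frac{2+4\sqrt2}{n+1}\le\gamma P_{F,K}h^2+\frac{\gamma u}2 .$$

Together with (4.2), this yields $\|\hat L-L(F)\|_{F,G}\le\omega_K(u)/2$. The middle inequality of the theorem holds because $G=K$ is allowed.

For the lower bound, take a pair with $\Delta_K\le u$ and contract it as in (4.1) with $t=1/3$. Let $q_0,q_1$ be the densities of the whole sample under the new pair, and let $l_0,l_1$ be the values of $L$. By concavity in $\xi^2\in[0,1]$,

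$$\int\bar p\sqrt{1-\xi^2/9}\ge1-\big(1-\sqrt{8/9}\big)\frac u2\ge1-\frac1{2(n+1)} .$$

Hence $\int\sqrt{q_0q_1}\ge e^{-1/2}$. For any estimator $\tilde L$, the Cauchy–Schwarz inequality gives

$$e^{-1/2}|l_1-l_0|\le\int\big(|\tilde L-l_0|+|\tilde L-l_1|\big)\sqrt{q_0q_1}\le2\sup_{F\in\mathcal F}\|\tilde L-L(F)\|_{F,K}.$$

Taking the supremum over pairs, we obtain $\mathcal R_n(K)\ge e^{-1/2}\omega_K(u)/6\ge\omega_K(u)/10$. □

**Proof of Theorem 3.2.** (i) Put $\beta=|P_{F,K}a-\theta|$, so that $\|\bar a_n-\theta\|_{F,K}^2=\beta^2+v^2/n$. Since $\mathbf EJ=0$, Lemma 4.5 gives

$$\|\hat T_{a,K}-\theta\|_{F,G}\le\big(\beta^2+\|J\|_{F,G}^2\big)^{1/2}+\|\eta\|_{F,G}\le\Big(\beta^2+\frac{v^2}n\Big)^{1/2}+\big(\sqrt{3/2}+\sqrt2\big)\frac Mn .$$

The last constant is less than $3$.

(ii) For every $F\in\mathcal F$, the bias of $\bar a_n$ is at most $r$ and the variance of $a$ is at most $nr^2$. The case $r=0$ is trivial, since then $\theta$ is constant by convexity. Considering mixtures of two laws shows that the means $P_{F,K}a$ lie in a ball, which is weakly compact. The minimax theorem then gives $c\in\mathbb H$ with $P_{F,K}|a-c|^2\le nr^2$ for all $F\in\mathcal F$.

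Let $h$ be the projection of $a-c$ onto the ball of radius $nr/4$ about the origin. Then $|a-c-h|\le|a-c|^2/(nr)$. The average of $c+h$ therefore has bias at most $2r$ and variance at most $r^2$. By (i), $\hat T_{c+h,K}$ has risk at most $\sqrt5\,r+3r/2<4r$. □

**Proof of Theorem 3.3.** Put $m=\lceil20\log(1/\alpha)\rceil\ge42$ and $n'=\lfloor n/2\rfloor$. If $n'\le m$, let $\hat L\pm\hat r$ be the interval $[\inf L,\sup L]$. In this case $u$ is bounded below by an absolute constant, and Lemma 4.1 gives (3.2) and (3.3). Assume from now on that $n'>m$, and put $u_0=m/n'\le Cu$.

*Construction.* From the first $n'$ observations define a finitely supported law $K$ on $[0,\infty]$ by

$$\bar K(x)=\prod_{i\le n'-m,\ Z_{(i)}<x}\Big(1-\frac{1-\delta_{(i)}}{n'-i+1}\Big).$$

This is the Kaplan–Meier estimate of $G$, with no further censoring once only $m$ subjects remain. Take $c,\gamma,h$ from Lemma 4.2 for $(K,u_0)$. Let $\hat L=c+2\gamma\hat T_{h,K}$, computed from the next $n'$ observations. Put $w=\omega_K(u_0)$ and $\hat r=C_1w$, with $C_1$ chosen below. By (4.2),

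$$|L(F)-c-2\gamma P_{F,K}h|\le w/2,\qquad\gamma v^2\le w/2,\qquad\gamma u_0\le w .\tag{4.8}$$

*Comparison of $K$ with $G$.* Apply Lemma 4.6 to both halves, marking the estimators and stopping time of the first half by primes. Let $D$ be the larger of the two suprema. Then

$$\mathbf P(D>1)\le8e^{-m/4}\le\alpha/2,\qquad\mathbf Ee^{13D}\le C .$$

Put $k'(t)=\hat S_0'(t\wedge\sigma')$. Almost surely, $\bar K\circ\pi=k'$ holds $F_*$-a.e. Also $S_0\le e^Dk'$ everywhere. If $t_x$ is the left endpoint of $\{t:\pi(t)\ge x\}$, then

$$\bar G(x)=S_0(t_x)\le e^Dk'(t_x)\le e^D\bar K(x).$$

If that set is empty, then $\bar G(x)=0$. Lemma 4.1 therefore gives

$$w\le e^{D/2}\omega_G(u_0).\tag{4.9}$$

We also need a reverse comparison up to time $\sigma$. By (4.3), the values of $S_1S_0$ at $\sigma$ and at $\sigma'$ are both within a factor $e^{2D}$ of $u_0$. If $\sigma'<\sigma$, it follows that $S_0(\sigma')\le e^{4D}S_0(\sigma)$. Consequently,

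$$k'(t)\le e^{6D}\hat S_0(t),\qquad\hat S_1(t-)\le e^DS_1(t),\qquad t\le\sigma .\tag{4.10}$$

*The error.* Condition on the first half, and let $\psi=\varphi_{h,K}\circ\pi$. By (4.4),

$$\hat T_{h,K}-P_{F,K}h=J(\sigma)+\eta,\qquad\eta=\int_{t>\sigma}\psi\,d\hat F_*-\hat S_1(\sigma)\tilde\psi(\sigma).$$

Lemma 4.3 and (4.10) give $|\eta|\le4\hat S_1(\sigma)k'(\sigma)\le4e^{6D}u_0$. Hence $2\gamma|\eta|\le8e^{6D}w$.

Next use $\hat S_1/R=1/(n'\hat S_0)$ in (4.4) and (4.5). By Lemma 4.3, (4.8) and (4.10), the integrand of $2\gamma J$ on $[0,\sigma]$ is bounded $F_*$-a.e. by $4e^{6D}w/m$, and

$$\langle2\gamma J\rangle_\sigma\le4\gamma^2e^{7D}v^2/n'\le2e^{7D}w^2/m .$$

Taking expectations over both halves, we get $\mathbf E(\hat L-L(F))^2\le C\,\mathbf E(e^{12D}w^2)$. Now (4.9) and Lemma 4.1 prove (3.3).

For (3.2) we use Bernstein's inequality for martingales (Shorack and Wellner, 1986, Appendix B). If $W$ starts at zero and has jumps bounded by $b$, then

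$$\mathbf P(|W|>z,\ \langle W\rangle\le y)\le2\exp\{-z^2/(2y+2bz/3)\}.$$

Set the predictable integrand of $2\gamma J$ to zero wherever its absolute value exceeds $4e^6w/m$. This changes nothing on $\{D\le1\}$. Conditionally on the first half, a sufficiently large absolute constant $C_2$ therefore satisfies

$$\mathbf P\{2\gamma|J(\sigma)|>C_2w,\ D\le1\}\le2e^{-m}\le\alpha/2 .$$

This is trivial when $w=0$, since then $\gamma=0$. Taking $C_1=\tfrac12+8e^6+C_2$ and using (4.9) proves (3.2).

*The lower bound.* We use a two-point argument, as in Low (1997). Take a pair with $\Delta_G\le u$ and $L(F_1)-L(F_0)\ge\omega_G(u)/2$, and contract it with $t=1/10$. Denote the new sample laws by $\mathbf P_0,\mathbf P_1$ and the values of $L$ by $l_0,l_1$. Bounding the Kullback–Leibler divergence of one observation by its $\chi^2$ divergence, (4.1) gives

$$\mathrm{KL}(\mathbf P_0,\mathbf P_1)\le\frac{2t^2}{1-t}\,nu=\frac{\log(1/\alpha)}{45}.$$

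Let $A$ be the event that the interval misses $l_1$. Since $\mathbf P_1(A)\le\alpha$, data processing gives $\mathbf P_0(A)\log(1/\alpha)\le\mathrm{KL}(\mathbf P_0,\mathbf P_1)+\log2$. Thus $\mathbf P_0(A)\le1/45+1/3$. Under $\mathbf P_0$, the interval contains both $l_0$ and $l_1$ with probability at least $1-1/8-1/45-1/3>1/2$. As $l_1-l_0\ge\omega_G(u)/20$, the result follows. □

**Proof of Theorem 3.4.** The space $B^s_{p,q}$ embeds in $B^\nu_{\infty,\infty}$, and $\nu>d$. Hence $f$ and $f^{(d)}$ are uniformly bounded on $[0,2x]$, and Assumption A holds. By Theorems 3.1 and 3.3 and Lemma 4.1, it suffices to show that $\omega_G(1/n)\asymp b_n^{\nu-d}$.

The upper bound is trivial if the set defining $b_n$ is empty. Otherwise take $b\le2b_n$ in that set. If $\Delta_G(F_0,F_1)\le1/n$, then by (2.1) the difference $g=f_1-f_0$ satisfies

$$\int_{x-2b}^{x-b}g^2\le\frac C{n\bar G(x-b)}\le Cb^{2\nu+1}.$$

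Apply Whitney's approximation theorem to $g^{(d)}\in B^{\nu-d}_{\infty,\infty}$ and integrate $d$ times. This gives a polynomial $P$ of degree at most $\lfloor\nu\rfloor$ such that

$$|g-P|\le Cb^\nu,\qquad|g^{(d)}-P^{(d)}|\le Cb^{\nu-d}\qquad\text{on }[x-2b,x].$$

Thus $\int_{x-2b}^{x-b}P^2\le Cb^{2\nu+1}$. By rescaling and the equivalence of norms on polynomials of bounded degree, $|P^{(d)}(x)|\le Cb^{\nu-d}$. It follows that $|g^{(d)}(x)|\le Cb_n^{\nu-d}$.

For the lower bound put $b=b_n/2$, so that $nb^{2\nu+1}\bar G(x-b)<1$. Let $f_0$ be a density that equals a positive constant on $[0,2x]$ and has Besov norm at most $B/2$ there. Let $\chi$ be smooth and supported in $[-1,1]$, with $\int\chi=0$ and $\chi^{(d)}(0)=1$. For a sufficiently small fixed $c_0>0$, the function

$$f_1=f_0+c_0\,b^\nu\chi\big((\cdot-x)/b\big)$$

belongs to $\mathcal F$. For this pair, $\Delta_y=0$ when $y<x-b$, and $\Delta_y\le\Delta_\infty\le Cc_0^2b^{2\nu+1}$ for all $y$. After decreasing $c_0$ if necessary, we have $\Delta_G\le b^{2\nu+1}\bar G(x-b)\le1/n$. Hence $\omega_G(1/n)\ge c_0b^{\nu-d}$. □

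## References

Akritas, M. G. (2000), The central limit theorem under censoring. *Bernoulli*, **6**, 1109–1120.

Belitser, E. (1998), Efficient estimation of analytic density under random censorship. *Bernoulli*, **4**, 519–543.

Chaubey, Y. P., Doosti, H., Shirazi, E., and Prakasa Rao, B. L. S. (2010), Linear wavelet-based estimation for derivative of a density under random censorship. *J. Iranian Statist. Soc.*, **9**, 41–51.

Donoho, D. L., Johnstone, I. M., Kerkyacharian, G., and Picard, D. (1996), Density estimation by wavelet thresholding. *Ann. Statist.*, **24**, 508–539.

Donoho, D. L. and Liu, R. C. (1991), Geometrizing rates of convergence, II and III. *Ann. Statist.*, **19**, 633–667 and 668–701.

Efromovich, S. (2001), Density estimation under random censorship and order restrictions: from asymptotic to small samples. *J. Amer. Statist. Assoc.*, **96**, 667–684.

Efron, B. and Johnstone, I. M. (1990), Fisher's information in terms of the hazard rate. *Ann. Statist.*, **18**, 38–62.

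Fan, K. (1953), Minimax theorems. *Proc. Nat. Acad. Sci. USA*, **39**, 42–47.

Gaïffas, S. (2005), Convergence rates for pointwise curve estimation with a degenerate design. *Math. Methods Statist.*, **14**, 1–27.

Gill, R. D. (1983), Large sample behaviour of the product-limit estimator on the whole line. *Ann. Statist.*, **11**, 49–58.

Goldberg, Y. (2019), Hoeffding-type and Bernstein-type inequalities for right censored data. arXiv:1903.01991.

Juditsky, A. and Nemirovski, A. (2009), Nonparametric estimation by convex programming. *Ann. Statist.*, **37**, 2278–2300.

Kechris, A. S. (1995), *Classical Descriptive Set Theory*. New York: Springer.

Li, L. (2003), Non-linear wavelet-based density estimators under random censorship. *J. Statist. Plann. Inference*, **117**, 35–58.

Li, L. (2007), On the minimax optimality of wavelet estimators with censored data. *J. Statist. Plann. Inference*, **137**, 1138–1150.

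Low, M. G. (1997), On nonparametric confidence intervals. *Ann. Statist.*, **25**, 2547–2554.

Polyanskiy, Y. and Wu, Y. (2019), Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Schick, A., Susarla, V., and Koul, H. (1988), Efficient estimation of functionals with censored data. *Statist. Decisions*, **6**, 349–360.

Shorack, G. R. and Wellner, J. A. (1986), *Empirical Processes with Applications to Statistics*. New York: Wiley.

Stute, W. (1995), The central limit theorem under random censorship. *Ann. Statist.*, **23**, 422–439.

Wellner, J. A. (1982), Asymptotic optimality of the product limit estimator. *Ann. Statist.*, **10**, 595–602.
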